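# Privacy Threat and Defense Limit of Individual Downlink Noise in Federated Learning with Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The 2DP-FL mechanism of Xiong *et al.* sends each client a differently perturbed global model in order to hinder curious clients. We show that this individual noise creates a leak of its own: it reveals how the records are partitioned among the other clients. We study federated learning (FL) with full participation and one full-batch local step per round. First, data-independent downlink noise of finite variance hides the partition perfectly if and only if all the other clients receive the same noise. Under independent Gaussian noise of any level, one client's infinite view determines the partition for clipped generalized linear models with weight decay and generic features. Second, for unclipped least squares with a bounded step size, we find the optimal advantage in distinguishing any two partitions, up to absolute constants. With weight decay and well-conditioned, linearly independent data, a passive client recovers all local losses in polynomial time. Finally, for arbitrary clipped smooth losses, we lower-bound the number of rounds that any passive attack on the partition needs. The bound is tight when the downlink noise is no larger than the averaged local noise.**

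***Index Terms*—Federated Learning, Differential Privacy, Passive Attack, Downlink Noise, Lower Bounds**

## I. Introduction

Data collected by networked devices are sensitive in two ways. Each record has a private content, and the fact that several records come from one device can be private too. Federated learning (FL) [2] relies on aggregation to protect the second kind of information, because a client sees only an average of the local models. This protection matters most for non-i.i.d. data, where the grouping of records describes their owners.

Xiong *et al.* [1] study a curious client who uses the global model, or its own model, in place of a victim's local model. They bound the error of this substitution in terms of the differences between label distributions. Since close models make the attack accurate, their defense, 2DP-FL, keeps the models apart. Clients add noise to clipped gradients, and the server adds a separate noise vector to each client's copy of the global model. They argue that this protects better than a noise vector common to all clients.

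That argument concerns one attack. We ask: *what can the best passive attacker learn about individual clients, and how far can the choice of downlink noise limit it?*

The answer rests on one observation. Individual noise passes through a client's own loss before it is averaged. Gradients of records on the same client therefore fluctuate together, while gradients on different clients fluctuate independently. The mean of the aggregate depends only on the pooled data, but its covariance depends on the partition.

Our contributions, all for full participation and one full-batch step per round, are as follows.

- Among data-independent noises of finite variance, only noise common to the victims hides the partition perfectly (Theorem 1). Independent Gaussian noise eventually reveals the whole partition for clipped generalized linear models with weight decay and generic features (Theorem 2).
- For unclipped least squares with a bounded step size, we determine the optimal distinguishing advantage up to absolute constants, for every pair of partitions and every horizon (Theorem 3).
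- In the same setting with weight decay, we recover the victims' losses when they hold at most $d$ generic records in dimension $d$. The cost is polynomial in the problem size and conditioning, and the threshold is sharp to within one client (Theorem 4).
- For all clipped smooth losses, we prove a limit on every passive attack on the partition (Theorem 5). A two-class example attains it when the downlink noise is no larger than the averaged local noise (Theorem 6).

Section II reviews earlier work and Section III gives the model. Section IV analyzes the leakage, Section V establishes the limit of the defense, and Section VI concludes.

## II. Related Works

Source inference [4] and local model reconstruction [5] read a victim's own messages, which secure aggregation [3] hides. Attacks on aggregates need another source of information. Lam *et al.* [6] use participation that varies between rounds. Marchand *et al.* [7] group samples by client from global models alone, using a fully connected ReLU layer, a prior on the data, and the activation patterns produced by local steps.

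The closest idea is the model inconsistency attack of Pasquini *et al.* [8], in which a malicious server isolates a victim by sending crafted models to different clients. In our setting the server is honest, the inconsistency is random and unknown to the attacker, participation is constant, and there is one local step. By Theorem 1, no passive attack learns anything about the partition here until the defense is switched on.

On the defense side, Wei *et al.* [9] perturb both uploads and broadcasts. Lowy and Razaviyayn [10] obtain nearly optimal rates under record-level differential privacy (DP) without a trusted server. The leakage of one update through a sum is studied in [11], [12]. These works protect a record or an update, whereas we compare federations that have the same records, rearranged arbitrarily. To our knowledge, neither the leak caused by individual noise nor its rate has been established before. The standard tools we use are credited where they appear.

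## III. System Model & Problem Formulation

There are $K\ge3$ clients with $n\ge2$ records each. Client 1 is honest but curious, and the other $M=K-1$ clients are the victims. Let $g^k(w)$ be the average clipped gradient of client $k$'s records at $w\in\mathbb R^d$. Starting from a public $w_0$, round $t$ computes

$$y_t^k=w_t+N_t^k,\qquad w_{t+1}^k=\rho y_t^k-\eta g^k(y_t^k)+Z_t^k,\qquad w_{t+1}=\frac1K\sum_{k=1}^K w_{t+1}^k. \tag{1}$$

Here $\eta$ is the learning rate, $\lambda\ge0$ is the weight decay, and $\rho=1-\eta\lambda\in[0,1]$. The local noises $Z_t^k\sim\mathcal N(0,s^2I)$ are independent, with $s>0$. The downlink noises $N_t^k$ are independent of the data and of the local noises.

This is Algorithm 1 of [1] with full batches and equal client sizes. We also allow weight decay and perturb round 0. All hyperparameters are public.

Write $y_t=y_t^1$. The attacker's *view* after $T$ rounds is $(y_0,\dots,y_T,w_1^1,\dots,w_T^1)$. For two federations with the same attacker data, $\mathrm{Adv}_T$ is the total variation distance between the laws of their views. It equals the advantage of the best test between them. The federations are *twins* if the victims' pooled records are also the same. Twins have the same $\sum_{k\ge2}g^k$.

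The attacker can subtract its own upload and obtain

$$z_{t+1}:=y_{t+1}-w_{t+1}^1/K=v_{t+1}+N_{t+1}^1,$$

where the victims' share $v_{t+1}$ satisfies

$$Kv_{t+1}=\rho(Mw_t+S_t)-U_t+\sum_{k\ge2}Z_t^k,\qquad S_t=\sum_{k\ge2}N_t^k,\qquad U_t=\eta\sum_{k\ge2}g^k(w_t+N_t^k). \tag{2}$$

Each theorem states which of the following assumptions it uses.

1) **Clipped Smooth Gradients.** Every record's clipped gradient has norm at most $G$ and is $\mu$-Lipschitz, where $G,\mu>0$.

2) **Individual Noise.** The $N_t^k$ are independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, as in 2DP-FL.

3) **Generalized Linear Models.** Record $i$ has clipped gradient $x_i\varphi_i(\langle x_i,w\rangle)$, where $\|x_i\|=1$ and $\varphi_i$ is bounded, Lipschitz, nondecreasing and nonconstant. Among the victims' vectors $x_i$, every three are linearly independent and no two are orthogonal. This covers clipped linear and logistic regression with generic features in dimension $d\ge3$.

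4) **Least Squares.** There is no clipping, and $\eta g^k(w)=H_kw-b_k$. Here $H_k=\frac\eta nX_k^\top X_k$ and $b_k=\frac\eta nX_k^\top Y_k$, for features $X_k$ and labels $Y_k$. The step size is small enough that $A_k:=\rho I-H_k\succeq I/2$.

We write $\asymp$ for equality up to absolute constant factors, using the positive semidefinite order for matrices.

## IV. Privacy Leakage of Individual Noise

### A. Privacy Leakage Analysis

The downlink noise in 2DP-FL may be chosen flexibly. We first identify all choices that hide the partition.

**Theorem 1:** Let $n$ be even and let the downlink noises have finite second moments. Then $\mathrm{Adv}_T=0$ for all $T$ and all twins satisfying Assumption 1 if and only if $N_t^2=\dots=N_t^K$ almost surely for every $t$.

*Proof:* If the victims' noises coincide, $U_t$ depends on their data only through $\sum_{k\ge2}g^k$. By induction, twins run with the same noise produce the same view.

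Otherwise, let $t$ be the first round in which $\Pr(N_t^j\ne N_t^k)>0$ for some victims $j,k$. Put $h(w)=a(\tanh w_1,\dots,\tanh w_d)$ with $a=\min\{G/(2\sqrt d),\mu/2\}$. Use two classes of records, with gradients $2h$ and $0$.

In the first federation every client holds both classes equally. In the second, $j$ holds only the first class and $k$ only the second, and the other clients are unchanged. In the third, the roles of $j$ and $k$ are exchanged. These are twins, and under the same noise they have the same $w_t$. Their values of $y_{t+1}$ are $X$, $X-V$ and $X+V$, where

$$V=\frac\eta K\big[h(w_t+N_t^j)-h(w_t+N_t^k)\big].$$

Since $h$ is injective, $\mathbb E\|V\|^2>0$. Hence $\mathbb E\|X-V\|^2+\mathbb E\|X+V\|^2>2\mathbb E\|X\|^2$, and the three laws cannot all agree. ■

The first half of the proof also applies to noise-free FL. In the label-skew model of [1], replace each victim's label distribution by the victims' average. The view is unchanged, and every victim's local model becomes the victims' average model. On one of these two federations, any passive attacker errs by at least half the original distance between a victim's model and that average.

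With one local step, weight divergence of the kind bounded in [1, Theorem 2] is therefore a barrier to every passive attack. The next results show that individual noise removes this protection.

**Theorem 2:** Let $\lambda>0$, and let two federations with the same attacker data satisfy Assumptions 2 and 3. Then $\mathrm{Adv}_T\to1$ unless, after relabeling the victims, each victim holds the same set of feature lines $\mathbb Rx_i$ in both. In particular, $\mathrm{Adv}_T\to1$ for twins that group the records differently.

*Proof:* *Step 1: the view determines the law of $v_{t+1}$ given $w_t$.* The chain $w_t$ satisfies $\mathbb E[\|w_{t+1}\|\mid w_t]\le\rho\|w_t\|+\text{const}$ with $\rho<1$. Because $s>0$ and the gradients are bounded, its transition densities have a strictly positive lower bound that is uniform over each ball of starting points.

A chain with these two properties has a stationary law $\pi$. From every starting point, time averages of bounded measurable functions converge almost surely to their $\pi$-means [13, Chs. 11 and 17]. Here $\pi$ has a positive density.

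Let $\Pi$ be the stationary law of $(w_t,v_{t+1})$. The observed pair $(y_t,z_{t+1})$ equals $(w_t,v_{t+1})$ plus the independent Gaussian $(N_t^1,N_{t+1}^1)$. For bounded $f$, the variables $f(y_t,z_{t+1})-\mathbb E[f(y_t,z_{t+1})\mid w_t]$ are martingale differences along even $t$, and also along odd $t$. So the time average of $f(y_t,z_{t+1})$ converges almost surely to its mean under $\Pi*\mathcal N(0,\sigma^2I_{2d})$.

Gaussian convolution is injective, so $\mathrm{Adv}_T\to1$ if the two federations have different $\Pi$. Suppose they have the same $\Pi$. Then the conditional mean and covariance of $v_{t+1}$ given $w_t=w$ agree for almost every $w$, and by continuity for every $w$.

*Step 2: the mean determines the records.* Let $\psi_i(u)=\mathbb E\varphi_i(u+\sigma\zeta)$ with $\zeta\sim\mathcal N(0,1)$. Its derivative $\dot\psi_i$ is positive and tends to $0$ at $\pm\infty$. Taking the divergence of the conditional mean in Eq. (2) shows that

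$$\sum_i\dot\psi_i(\langle x_i,w\rangle),$$

summed over the victims' records, is the same function of $w$ in both federations.

Fix $i$. Choose $p\perp x_i$ that is not orthogonal to any victim's feature outside $\mathbb Rx_i$, in either federation. Put $w=ux_i+Rp$ and let $R\to\infty$. The first federation's sum tends to $\dot\psi_i(u)>0$. The second federation must therefore have a record on $\mathbb Rx_i$, and it has only one.

After choosing the same sign of $x_i$, the two records have the same $\dot\psi_i$. Their functions $\varphi_i$ thus differ by a constant. This matches the records bijectively.

*Step 3: the covariance determines the grouping.* For $N\sim\mathcal N(0,\sigma^2I)$, define

$$c_{ij}(w)=\mathrm{Cov}\big(\varphi_i(\langle x_i,w+N\rangle),\ \varphi_j(\langle x_j,w+N\rangle)\big).$$

Expand the trace of the conditional covariance in Eq. (2). Terms involving at most one record agree by Step 2. Records on different clients contribute no cross term. Writing $\sim$ and $\sim'$ for "on the same client" in the two federations, we obtain

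$$\sum_{i<j}(\mathbf 1_{i\sim j}-\mathbf 1_{i\sim'j})\langle x_i,x_j\rangle c_{ij}(w)=0\quad\text{for all }w. \tag{3}$$

Since $\varphi_i$ is bounded and monotone, $c_{ij}(w)\to0$ whenever $|\langle x_i,w\rangle|\to\infty$.

Fix a pair $i,j$, and choose $p$ orthogonal to $x_i,x_j$ and to no other victim's feature. Setting $w=Rp$ with $R\to\infty$ in Eq. (3) gives

$$(\mathbf 1_{i\sim j}-\mathbf 1_{i\sim'j})\langle x_i,x_j\rangle c_{ij}(0)=0.$$

As $0<|\langle x_i,x_j\rangle|<1$, the conditional mean of $\varphi_j(\langle x_j,N\rangle)$ is strictly monotone in $\langle x_i,N\rangle$. Since $\varphi_i$ is monotone and nonconstant, $c_{ij}(0)\ne0$. Thus $i\sim j$ exactly when $i\sim'j$. ■

Theorem 2 holds for any number of records, any clipping threshold and any positive noise levels. We next quantify the leak for least squares.

### B. Passive Attack

Under Assumptions 2 and 4, Eq. (2) gives

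$$z_{t+1}=Bw_t+c+\xi_t+N_{t+1}^1, \tag{4}$$

where the $\xi_t\sim\mathcal N(0,Q)$ are independent of each other and of the attacker's noises, and

$$B=\frac1K\sum_{k\ge2}A_k,\qquad c=\frac1K\sum_{k\ge2}b_k,\qquad Q=\frac1{K^2}\Big(\sigma^2\sum_{k\ge2}A_k^2+Ms^2I\Big). \tag{5}$$

Twins share $B$ and $c$, but they need not share $Q$.

**Theorem 3:** Consider twins satisfying Assumptions 2 and 4, with matrices $H_k$ and $H_k'$. Work in an orthonormal eigenbasis of $\eta\lambda I+\frac1M\sum_{k\ge2}H_k$, with eigenvalues $h_1,\dots,h_d$. Put

$$\Delta=\sum_{k\ge2}\big(H_k^2-(H_k')^2\big),\qquad q=\frac{\sigma^2+s^2}{K\sigma^2}.$$

For every $T\ge1$, we have $\mathrm{Adv}_T\asymp\min\{1,D_T\}$, where

$$D_T^2=\frac1{K^4}\sum_{a,b=1}^d\sum_{j=1}^T\frac{\Delta_{ab}^2}{(q+h_a^2+j^2/T^2)(q+h_b^2+j^2/T^2)}. \tag{6}$$

*Proof:* Define $e_0=z_1-Bw_0-c=\xi_0+N_1^1$ and, for $1\le t<T$,

$$e_t=z_{t+1}-By_t-c=\xi_t+N_{t+1}^1-BN_t^1.$$

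The view determines $(N_0^1,Z_0^1,\dots,Z_{T-1}^1)$ and $e=(e_0,\dots,e_{T-1})$, and it can be rebuilt from them recursively. This bijection is the same for both twins. The first tuple is independent of $e$ and has a fixed law. So $\mathrm{Adv}_T$ is the distance between the two centered Gaussian laws of $e$.

Let $J$ be the $T\times T$ lower shift matrix. The two covariances satisfy

$$\Sigma=I\otimes Q+\sigma^2(I-J\otimes B)(I-J\otimes B)^\top,\qquad E:=\Sigma-\Sigma'=\frac{\sigma^2}{K^2}I\otimes\Delta.$$

By Devroye *et al.* [14, Theorem 1.1], the distance between two nondegenerate centered Gaussians lies between $1/100$ and $3/2$ times

$$\min\Big\{1,\sqrt{\operatorname{tr}(\Sigma^{-1}E\Sigma^{-1}E)}\Big\}. \tag{7}$$

It remains to estimate $\Sigma$. By Eq. (5), $q\sigma^2I/6\preceq Q\preceq q\sigma^2I$. The eigenvalues of $B$ are $\beta_a=\frac MK(1-h_a)\in[1/3,1)$. With $L=(I-J)(I-J)^\top$ and $\beta\in[0,1]$,

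$$\beta L+(1-\beta)^2I\preceq(I-\beta J)(I-\beta J)^\top\preceq2L+2(1-\beta)^2I.$$

The gap in the first inequality is $\beta(1-\beta)(I-JJ^\top)\succeq0$. The second follows from $I-\beta J=\beta(I-J)+(1-\beta)I$.

Also $q+(1-\beta_a)^2\asymp q+h_a^2$, because $1-\beta_a=1/K+Mh_a/K$ and $K^{-2}\le q$. Therefore

$$\Sigma\asymp\sigma^2\big(qI+L\otimes I+I\otimes\operatorname{diag}(h_a^2)\big). \tag{8}$$

The trace in Eq. (7) is monotone in each factor $\Sigma^{-1}$, so we may substitute Eq. (8). The eigenvalues of $L$ are $4\sin^2\frac{(2j-1)\pi}{4T+2}\asymp j^2/T^2$. Diagonalizing $L$ leaves $E$ unchanged and yields Eq. (6). ■

For example, if $s\le\sigma$ and all $h_a\le K^{-1/2}$, summing over $j$ gives

$$\mathrm{Adv}_T\asymp\min\Big\{1,\ \|\Delta\|_F\frac{T^2}{K^2},\ \|\Delta\|_F\frac{\sqrt T}{K^{5/4}}\Big\}.$$

Theorem 3 has two further consequences. (i) Multiplying both noise levels by the same factor leaves $D_T$ unchanged. (ii) Against a twin whose victims all have the average matrix $\bar H$, we have $\Delta=\sum_{k\ge2}(H_k-\bar H)^2$. Heterogeneity, which weakens the attack in [1], is exactly the signal used here.

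We now consider an attacker who knows none of the victims' records. List the nonzero eigenvalues and unit eigenvectors of $H_2,\dots,H_K$ as $(\nu_i,u_i)$, and let $F$ have columns $u_i$. For $\kappa\ge2$, call the system *$\kappa$-regular* if:

- $F^\top F\succeq\kappa^{-2}I$;
- the $\nu_i$ are at least $1/\kappa$ and at least $1/\kappa$ apart;
- $|\langle u_i,u_j\rangle|\ge1/\kappa$ whenever $u_i,u_j$ come from different clients;
- $\eta\lambda\ge1/\kappa$ and $s\le\kappa\sigma$.

If $\lambda>0$ and $Mn\le d$, almost every choice of features is $\kappa$-regular for some $\kappa$. It suffices to check this for Gaussian features. There the clients' eigenframes are independent and uniformly distributed, and the nonzero eigenvalues have a joint density.

Below, $w^*$ minimizes the regularized global loss, and "poly" denotes a fixed polynomial in $d,K,\kappa$, which may change between occurrences.

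**Theorem 4:** Let Assumptions 2 and 4 hold.

(a) Suppose the system is $\kappa$-regular. Let $\alpha,\beta\in(0,1)$ and

$$T\ge\frac{\mathrm{poly}}{(\alpha\beta)^2}+2\kappa\log\Big(2+\frac{\|w_0-w^*\|}\sigma\Big).$$

Given $\kappa$ and its view of $2T$ rounds, the attacker can compute estimates $\hat H_k,\hat b_k$ in polynomial time. With probability at least $1-\beta$, up to relabeling the victims,

$$\|\hat H_k-H_k\|\le\alpha,\qquad\|\hat b_k-b_k\|\le\alpha\big(\sigma+\max_j\|b_j\|\big)\qquad(k\ge2).$$

(b) If $n\le d$ and $Mn>d+n$, then for almost every choice of features, infinitely many different families $\{H_k\}_{k\ge2}$, with suitable labels, produce the same law of the infinite view.

*Proof:* (a) *Step 1: estimating moments.* The process $w_t-w^*$ is a Gaussian autoregression whose matrix has norm at most $1-1/\kappa$. Its stationary covariance $\Gamma$ satisfies $\sigma^2I/(4K)\preceq\Gamma\preceq\mathrm{poly}\cdot\sigma^2I$. At stationarity, Eq. (4) gives for $(y,z)=(y_t,z_{t+1})$

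$$\begin{gathered}\mathbb Ey=w^*,\qquad\mathbb Ez=Bw^*+c,\qquad\mathrm{Cov}(y)=\Gamma+\sigma^2I,\\ \mathrm{Cov}(z,y)=B\Gamma,\qquad\mathrm{Cov}(z)=B\Gamma B+Q+\sigma^2I.\end{gathered} \tag{9}$$

The attacker forms sample means and covariances over the last $T$ rounds. For the stationary process, lag-$j$ covariances are at most $\mathrm{poly}\cdot\sigma^2e^{-j/\kappa}$. By the Gaussian fourth-moment formula, the expected errors are at most $\mathrm{poly}\cdot\sigma/\sqrt T$ for means and $\mathrm{poly}\cdot\sigma^2/\sqrt T$ for covariances.

Drive the actual and stationary processes with the same noise. After round $T$, their $L^2$ distance is at most

$$e^{-T/\kappa}(\|w_0-w^*\|+\mathrm{poly}\cdot\sigma)\le\mathrm{poly}\cdot\sigma/\sqrt T.$$

By Cauchy–Schwarz, the same error bounds hold for the actual process. By Markov's inequality, with probability $1-\beta$ the errors are at most $\sigma\delta$ and $\sigma^2\delta$, where $\delta=\mathrm{poly}/(\beta\sqrt T)$.

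Solving Eq. (9) and then Eq. (5) estimates

$$P_1=\sum_{k\ge2}H_k,\qquad P_2=\sum_{k\ge2}H_k^2$$

within $\mathrm{poly}\cdot\delta$, and $c$ within $\mathrm{poly}\cdot\delta(\sigma+\|w^*\|)$. Note that $\|w^*\|\le\kappa\max_j\|b_j\|$.

*Step 2: separating the clients.* We use classical simultaneous diagonalization [15]. We have $P_1=F\operatorname{diag}(\nu)F^\top$ and $P_2=F\operatorname{diag}(\nu)^2F^\top$. Let $W$ be the pseudoinverse of $P_1^{1/2}$. Since $F$ has full column rank, $O=WF\operatorname{diag}(\nu)^{1/2}$ has orthonormal columns $o_i$, and

$$WP_2W=O\operatorname{diag}(\nu)O^\top,\qquad u_i=P_1^{1/2}o_i/\sqrt{\nu_i}.$$

Diagonalizing $WP_2W$ thus gives every $\nu_i$ and $\pm u_i$. Two distinct vectors $u_i,u_j$ belong to the same client exactly when they are orthogonal, which gives each $H_k$. Finally, $b_k$ lies in the range of $H_k$, so expanding $Kc$ in the $u_i$ gives each $b_k$.

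*Step 3: stability.* The nonzero eigenvalues of $P_1$ are at least $\kappa^{-3}$. So $W$ and $P_1^{1/2}$ have the form $f(P_1)$, where $f$ vanishes on $(-\infty,0]$, is linear on $[0,\kappa^{-3}]$, and equals $x^{\mp1/2}$ afterwards. These functions are poly-Lipschitz, and $\|f(X)-f(Y)\|_F\le\mathrm{Lip}(f)\|X-Y\|_F$ for symmetric matrices. Hence $WP_2W$ is estimated within $\mathrm{poly}\cdot\delta$.

Keep the estimated eigenvalues above $1/(2\kappa)$. The Weyl and Davis–Kahan inequalities [16], with gap $1/\kappa$, give $\nu_i$ and $\pm u_i$ within $\mathrm{poly}\cdot\delta$. For $\delta\le1/\mathrm{poly}$, thresholding absolute inner products at $1/(2\kappa)$ groups the vectors correctly. The expansion of $Kc$ is stable because $\|F^+\|\le\kappa$. Taking $\delta\le\alpha/\mathrm{poly}$ proves (a).

(b) By Eqs. (4) and (5), the victims affect the law of the view only through $(P_1,P_2,c)$. The $M$-tuples of rank-$n$ positive semidefinite matrices form a manifold of dimension

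$$Mn\Big(d-\frac{n-1}2\Big)>(d+n)\Big(d-\frac{n-1}2\Big)\ge d(d+1).$$

The pair $(P_1,P_2)$ lies in a space of dimension $d(d+1)$. Outside a null set, the analytic map from the tuple to this pair has locally constant rank, so its fibers have positive dimension.

Almost everywhere, $P_1$ is also invertible and the inequality in Assumption 4 is strict for every victim. Each nearby tuple in the fiber then comes from admissible features that span $\mathbb R^d$. Their labels can be chosen to preserve $c$. ■

By Theorem 4(a), the attacker's error on the victims' local update rules tends to zero, however different those rules are. With common noise or no noise, the view would depend only on their sum.

## V. Defense Limit of 2DP-FL

We return to clipped gradients and arbitrary losses. Repartitioning can shift $U_t$ by up to $2M\eta G$, against local noise of scale $\sqrt M s$. The usual sensitivity argument therefore gives only $\mathrm{Adv}_T=O(\sqrt{TK}\,\eta G/s)$. We show that symmetry of the noise cancels the first-order effect. Define

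$$\Lambda=\eta^2\min\{G^2,\ G\mu\sigma,\ \sqrt d\,\mu^2\sigma^2\}.$$

**Theorem 5:** Consider any twins satisfying Assumption 1.

(a) If the downlink noise is independent across rounds and its law is invariant under permutations of the victims, then $\mathrm{Adv}_T\le6\sqrt T(\eta G/s)^2$.

(b) Under Assumption 2, $\mathrm{Adv}_T\le6\sqrt T\,\Lambda/s^2$.

*Proof:* We begin with a variant of the Ingster–Suslina calculation [17]. Related moment-matching asymptotics appear in [18]. Let $V$ satisfy $\mathbb Ee^{\langle\theta,V\rangle}\le e^{\omega\|\theta\|^2/2}$ for all $\theta$, and let $Z\sim\mathcal N(0,\tau^2I)$ be independent of $V$. We claim that

$$\mathrm{KL}(V+Z\,\|\,Z)\le\frac{\omega\,\mathbb E\|V\|^2}{2\tau^4}. \tag{10}$$

The likelihood ratio is $R(x)=\mathbb E_V\exp(\langle V,x\rangle/\tau^2-\|V\|^2/(2\tau^2))$. For fixed $u$, Jensen's inequality gives

$$\mathbb E_Z\log R(u+Z)\le\log\mathbb E_Ve^{\langle V,u\rangle/\tau^2}\le\frac{\omega\|u\|^2}{2\tau^4}.$$

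Averaging $u$ over the law of $V$ proves Eq. (10).

Now enlarge the view. In round $t$, reveal $N_t^1$, $Z_t^1$ and a symmetric statistic of the victims' noises that determines $S_t$. Then reveal $w_{t+1}$. Let $\bar U_t$ be the conditional mean of $U_t$ just before $w_{t+1}$ is revealed.

By symmetry, the victims' noises all have the same conditional marginal law. So $\bar U_t$ depends on their data only through $\sum_{k\ge2}g^k$. Replacing $U_t$ by $\bar U_t$ in Eq. (2) thus defines one reference process for both twins.

Apply Eq. (10) conditionally, with $V=\bar U_t-U_t$ and $\tau^2=Ms^2$. Suppose the expected divergence in each round is at most $\chi$. The chain rule, Pinsker's inequality and the triangle inequality then give

$$\mathrm{Adv}_T\le\sqrt{2T\chi}. \tag{11}$$

For (a), reveal the multiset of the victims' noises. Their assignment to the victims is then a uniformly random permutation. Following Maurey [19], expose it one position at a time.

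The completions of two possible next values can be coupled by a transposition, which changes $U_t$ by at most $4\eta G$. Each martingale increment therefore lies, conditionally, in a set of diameter at most $4\eta G$. Hoeffding's lemma gives $\omega=4M\eta^2G^2$. Each increment has second moment at most half its squared diameter, so $\mathbb E\|V\|^2\le8M\eta^2G^2$. We may take $\chi=16(\eta G/s)^4$, and Eq. (11) proves (a).

For (b), reveal only $S_t$. Conditionally, $N_t^k=S_t/M+\sigma(\zeta^k-\bar\zeta)$ for independent standard Gaussians $\zeta^k$ with average $\bar\zeta$. As a function of these Gaussians, $U_t$ is $\sqrt M\eta\mu\sigma$-Lipschitz.

An $\ell$-Lipschitz real function $f$ of a standard Gaussian satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\ell^2/2}$ [20, Theorem 5.5]. So we may take $\omega=M\eta^2\mu^2\sigma^2$. Conditioning on $S_t$ cannot increase the expected variance, so independence of the $N_t^k$ gives

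$$\mathbb E\|V\|^2\le M\eta^2\min\{G^2,d\mu^2\sigma^2\}.$$

Eq. (11) now yields $\mathrm{Adv}_T\le\sqrt T\eta^2\mu\sigma\min\{G,\sqrt d\mu\sigma\}/s^2$. Combining this with (a) proves (b). ■

The bound has no factor of $K$ and is quadratic in $\eta G/s$. The following example attains all three regimes of $\Lambda$.

**Theorem 6:** Let Assumption 2 hold, let $n$ be even, and suppose $\sigma^2\le s^2/K$. There are twins satisfying Assumption 1, with two classes of records, for which

$$\mathrm{Adv}_T\ge1-\frac CT\Big(1+\frac{s^4}{\Lambda^2}\Big),$$

where $C$ is an absolute constant. Consequently, the first round at which some twins reach advantage $1/2$ is

$$T^*\asymp1+\frac{s^4}{\eta^4\min\{G^4,\ G^2\mu^2\sigma^2,\ d\mu^4\sigma^4\}}. \tag{12}$$

*Proof:* Put $a=\min\{G,\mu\sigma\}$ and $r=\min\{d,\lfloor G^2/a^2\rfloor\}$, so that $r\eta^4a^4\ge\Lambda^2/2$. Let $h(w)_i=a\sin(w_i/\sigma)$ for $i\le r$, with all other coordinates zero. This is a $\mu$-Lipschitz gradient field of norm at most $G$. The two classes have gradients $h$ and $-h$.

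In the first twin every client holds both classes equally, so $g^k=0$. In the second, $\lfloor M/2\rfloor$ victims hold only the first class, equally many hold only the second, and the other clients stay balanced. Thus $g^k=\epsilon_kh$, with $\epsilon_1=0$, $\sum_k\epsilon_k=0$ and $\sum_k\epsilon_k^2\ge K/2$.

The attacker computes $e_t=y_{t+1}-\rho y_t$. This equals $X_t$ in the first twin and $X_t-V_t$ in the second, where

$$X_t=\frac1K\sum_k(\rho N_t^k+Z_t^k)-\rho N_t^1+N_{t+1}^1,\qquad V_t=\frac\eta K\sum_k\epsilon_kh(w_t+N_t^k).$$

Condition on all noise from rounds before $t$. The coordinates of $e_t$ are then independent. Each $X_{t,i}$ is a centered Gaussian with known variance $v_0\le3s^2/K$. Since the signs sum to zero, $\mathbb EV_{t,i}=0$ and $\mathbb E[X_{t,i}V_{t,i}]=0$.

For standard normal $\zeta$ and every $\theta$,

$$\mathrm{Var}\sin(\theta+\zeta)=\tfrac12(1-e^{-1})(1+e^{-1}\cos2\theta)\ge\tfrac16.$$

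For $i\le r$, the conditional mean of $e_{t,i}^2$ is therefore $v_0$ in the first twin and at least $v_0+\gamma$ in the second, where $\gamma=\eta^2a^2/(12K)$.

The variable $V_{t,i}$ is a sum of at most $K$ independent centered terms, each bounded by $2\eta a/K$. Hence in both twins $\mathbb Ee_{t,i}^4=O((s^4+\eta^4a^4)/K^2)$.

Average $e_{t,i}^2$ over $i\le r$ and even $t<T$, and compare the result with $v_0+\gamma/2$. After their conditional means are subtracted, these terms are uncorrelated. By Chebyshev's inequality, each error probability is

$$O\Big(\frac{s^4+\eta^4a^4}{K^2rT\gamma^2}\Big)=O\Big(\frac{1+s^4/\Lambda^2}T\Big).$$

This proves the first claim and the upper bound in Eq. (12). The lower bound follows from Theorem 5(b) and $\mathrm{Adv}_0=0$. ■

For example, if $\sigma^2=s^2/K$ and $\sqrt d\mu\sigma\le G$, then $T^*\asymp1+K^2/(d\eta^4\mu^4)$, independently of the noise level. A small learning rate slows the leak considerably, while a large dimension speeds it up.

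These results are consistent with the record-level DP of 2DP-FL. One record moves an upload by at most $2\eta G/n$, so that guarantee becomes arbitrarily strong as $n$ grows with the other parameters fixed. Eq. (12) does not depend on $n$. The partition can therefore leak while every single record remains protected.

## VI. Conclusion

With full participation and one full-batch step, keeping the victims' models apart by downlink noise destroys the perfect partition privacy that aggregation otherwise provides. We determined the size of this leak for least squares and gave an efficient reconstruction attack for regular instances. For clipped smooth losses with $\sigma^2\le s^2/K$, we found the worst-case number of safe rounds up to constants. For larger downlink noise Theorem 5 still holds, but we have not determined the tight worst-case rate. Mini-batches and client sampling also remain open.
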